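# Locally optimal bandwidths can be inconsistent in the partial linear model with Gaussian functional data: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Local cross-validation is justified by showing that it minimizes the average squared error over a window around the target curve. We ask whether the resulting estimate is accurate at that curve. We consider Gaussian curves with eigenvalues of order $j^{-\nu}$, a smooth regression operator, scalar covariates independent of the curve, a typical non-degenerate target, and a shrinking window at least twice as wide as a reference bandwidth $h_n$. Local cross-validation is then always asymptotically optimal in the usual sense. Its behaviour at the target depends on whether the window holds a fraction of the data above or below $\exp\{-c_\nu(\log n\log\log n)^{1/2}\}$, with $c_\nu$ explicit. Above this level, it has the same first-order error as global cross-validation. Below it, the selected ball contains no observation and the estimate is inconsistent. For windows of radius $h_n^\gamma$, consistency holds exactly when $\gamma\le 1/2$.

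**Keywords** Bandwidth selection · Local cross-validation · Functional data · Partial linear regression · Small ball probability · Hubness

**Mathematics Subject Classification** 62G08 · 62G20 · 60G15

## 1 Introduction

Cross-validated bandwidths are usually assessed through their asymptotic optimality for an average squared error. This approach goes back to Härdle and Marron (1985) for global bandwidths and to Vieu (1991) for local ones. It was carried over to functional data by Rachdi and Vieu (2007) and Benhenni et al. (2007), and to the semi-functional partial linear model by Aneiros-Pérez and Vieu (2011). In the last paper, the bandwidth used at a curve $t$ minimizes a criterion whose weights are supported in a ball of radius $h^\gamma$ around $t$. Any $\gamma\in(0,1)$ is allowed, and the weights are regarded as having little influence.

Such a theorem controls the error at the sample curves near $t$, whereas the bandwidth is used at $t$ itself. In finite dimension, under a continuous positive density, $t$ and its neighbours see essentially the same amount of data. Does optimality around $t$ still give accuracy at $t$ when the curves are truly infinite dimensional?

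We answer this question for Gaussian curves with polynomially decaying eigenvalues, a smooth regression operator and scalar covariates independent of the curve. Optimality extends to this setting, although the small ball probabilities are exponential. Accuracy at $t$ does not follow from it. The neighbours of a typical curve lie closer to the centre of the distribution than the curve does, and so they have many more neighbours. A bandwidth tuned for them can leave the ball around $t$ empty. We find the window size at which this happens, with its exact constant. In terms of $\gamma$, the critical value is $1/2$, whatever the decay exponent. For windows as narrow as a fixed multiple of the bandwidth, no selector from the candidate set is both optimal and consistent.

Several earlier works are related. Pointwise rates under exponential small ball probabilities are studied by Mas (2012), Chagny and Roche (2016) and Chowdhury and Chaudhuri (2020). The adaptive rules in the last two papers compare estimates at $t$ itself, and are not concerned by our results. The tendency of central points to attract neighbours is known as hubness (Radovanović et al. 2010). Preiss (1981) showed that the density theorem can fail for Gaussian measures, and Cérou and Guyader (2006) discuss the consequences for nearest neighbour rules. That failure concerns irregular regression functions, whereas ours is smooth. First-order asymptotics for Gaussian balls with a random centre are due to Dereich (2003) and Dereich and Lifshits (2005). We need moderate deviations for such balls when the centre is itself conditioned to lie in a small ball. Biroli and Mézard (2024) describe a related transition, for kernel density estimates with a global bandwidth in growing dimension. None of these works treats local cross-validation.

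Section 2 recalls the estimators and Sect. 3 the selection rules. The results are stated in Sect. 4, specialized to Brownian curves in Sect. 5 and discussed in Sect. 6. The proofs are in the Appendix.

## 2 The model and estimators

We observe $n$ independent copies $(Y_i,\mathbf X_i,T_i)$ of $(Y,\mathbf X,T)$, where

$$Y=r(\mathbf X,T)+\varepsilon=\mathbf X^T\boldsymbol\beta+m(T)+\varepsilon. \tag{1}$$

Here $\mathbf X\in\mathbb R^p$, and $T$ has law $\mu$ on a separable Hilbert space $\mathcal H$. The closed ball with centre $t$ and radius $h$ is $\mathcal B(t,h)$. Put

$$w_h(t,T_i)=\frac{K(\|t-T_i\|/h)}{\sum_jK(\|t-T_j\|/h)},$$

with the usual convention $0/0=0$. Let $\mathbf W_h=(w_h(T_i,T_j))_{i,j}$. Let $\widetilde{\mathbf X}_h$ and $\widetilde{\mathbf Y}_h$ be the design matrix and the response vector multiplied on the left by $\mathbf I-\mathbf W_h$. The estimators of Aneiros-Pérez and Vieu (2006) are

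$$\widehat{\boldsymbol\beta}_h=(\widetilde{\mathbf X}_h^T\widetilde{\mathbf X}_h)^{-1}\widetilde{\mathbf X}_h^T\widetilde{\mathbf Y}_h,\qquad \widehat r_h(\mathbf x,t)=\mathbf x^T\widehat{\boldsymbol\beta}_h+\sum_iw_h(t,T_i)(Y_i-\mathbf X_i^T\widehat{\boldsymbol\beta}_h). \tag{2}$$

A generalized inverse is used if necessary. The version $\widehat r_h^{\,i}$ keeps $\widehat{\boldsymbol\beta}_h$ and omits observation $i$ from the kernel average.

## 3 Bandwidth selection

### 3.1 Global rule

For a window $\mathcal W\subset\mathcal H$, consider

$$\begin{aligned}\mathrm{CV}(h)&=n^{-1}\sum_i\{Y_i-\widehat r_h^{\,i}(\mathbf X_i,T_i)\}^2\,1_{\mathcal W}(T_i),\\ \mathrm{ASE}(h)&=n^{-1}\sum_i\{\widehat r_h(\mathbf X_i,T_i)-r(\mathbf X_i,T_i)\}^2\,1_{\mathcal W}(T_i).\end{aligned} \tag{3}$$

The global bandwidth $\widehat h$ minimizes CV over a finite set $H_n$ when $\mathcal W=\mathcal H$.

### 3.2 Location adaptive rule

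For a target curve $t$, take $\mathcal W=\mathcal B(t,\rho_n)$ with a deterministic radius $\rho_n$, and write $\mathrm{CV}_t$ and $\mathrm{ASE}_t$ for the criteria (3). Indicator weights of this form are used in the simulations of Aneiros-Pérez and Vieu (2011). The expected fraction of the sample in the window is

$$\pi_n=\mu(\mathcal B(t,\rho_n)).$$

Let $\widehat h_t$ minimize $\mathrm{CV}_t$ over $H_n$, and let the oracle $h_t^0$ minimize $\mathrm{ASE}_t$. Each $T_i$ belongs to its own ball, so the oracle does not depend on the convention for $0/0$.

## 4 Asymptotic behaviour of the bandwidth selectors

### 4.1 Assumptions

The law $\mu$ is centred Gaussian. Its covariance operator $\Gamma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfying

$$\lambda_j\sim c_\lambda j^{-\nu}\quad\text{for some } c_\lambda>0,\ \nu>1. \tag{4}$$

We write $x_j$ for the coordinates of $x\in\mathcal H$ in the eigenbasis, $\partial_j$ for the corresponding derivatives, and $\xi_j(x)=x_j/\sqrt{\lambda_j}$. We assume the following.

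$$\begin{gathered}\mathbf X,\ T,\ \varepsilon\text{ are independent; }\mathbf X\text{ and }\varepsilon\text{ are centred, with all moments finite;}\\ \mathbf B=E\mathbf X\mathbf X^T\text{ is positive definite and }\sigma^2=E\varepsilon^2>0.\end{gathered} \tag{5}$$

$$m(x)=f(\Gamma^2x),\text{ where }f\text{ has continuous bounded Fréchet derivatives of orders }1,2,3. \tag{6}$$

$$K=0\text{ on }(1,\infty),\text{ and }c(1-u)^q\le K(u)\le C(1-u)^q\text{ on }[0,1]\text{ for some }q\ge0,\ c,C>0. \tag{7}$$

Put $D(\tau)=\sum_j\lambda_j/(\lambda_j+\tau)$, and define $\tau_n$ and the reference bandwidth $h_n$ by

$$D(\tau_n)=\frac{2\nu\log n}{\nu^2-1},\qquad h_n^2=\frac{2\tau_n\log n}{\nu-1}. \tag{8}$$

Then $\tau_n\asymp(\log n)^{-\nu}$ and $h_n^2\asymp(\log n)^{1-\nu}$. For some fixed $M\ge2$, the deterministic set of bandwidths satisfies

$$\begin{gathered}H_n\subset J_n=[h_n/M,Mh_n],\qquad \operatorname{card}H_n\le(\log n)^{O(1)},\\ H_n\text{ meets every subinterval of }J_n\text{ of length }h_n(\log n)^{-1/2}.\end{gathered} \tag{9}$$

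The radius of the window satisfies, for large $n$,

$$2h_n\le\rho_n,\qquad\rho_n\to0. \tag{10}$$

Finally, let $\mathcal Lm(x)=\sum_j\{\tfrac12\partial_j^2m(x)-x_j\partial_jm(x)/\lambda_j\}$. The target is a fixed curve $t$ such that

$$\sum_{j\le k}\{\xi_j(t)^2-1\}=o(\sqrt{k\log k}),\qquad m(t)\ne0,\qquad\mathcal Lm(t)\neq0. \tag{11}$$

*Remark 1* Condition (4) covers Brownian motion, the Ornstein–Uhlenbeck process and their integrated versions in $L_2[0,1]$. These processes are excluded by the polynomial small ball condition of Aneiros-Pérez and Vieu (2011), so we do not contradict their theorems. Independence as in (5) holds in their simulations. Condition (6) allows smooth functions of finitely many scores, as well as operators that depend on all of them. The uniform, triangular and Epanechnikov kernels satisfy (7). The bandwidth $h_n$ is characterized, up to asymptotic equivalence, by $\mu(\mathcal B(t,h_n))=n^{-1+o(1)}$. Thus $J_n$ consists of radii whose balls have a mass equal to a negative power of $n$.

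The first part of (11) holds for $\mu$-almost every $t$, by the law of the iterated logarithm. The condition $\mathcal Lm(t)\ne0$ says that the leading bias does not vanish, and $m(t)\ne0$ says that the default value $0$ is not correct by accident. For instance, (11) holds almost everywhere when $m(x)=\langle\theta,x\rangle$ with $0\neq\theta\in\Gamma^2\mathcal H$.

### 4.2 Optimality and consistency

The first theorem shows that local cross-validation passes the usual test for every admissible window.

**Theorem 1** *Under* (4)–(11),

$$\frac{\mathrm{ASE}_t(\widehat h_t)}{\min_{h\in H_n}\mathrm{ASE}_t(h)}\to1\quad\text{in probability.}$$

*The same holds for $\widehat h$ and the global* ASE.

The main result describes what happens at $t$. Put

$$L_n=\sqrt{\log n\,\log\log n},\qquad c_\nu=(\nu-1)\sqrt{(\nu+1)(4\nu+1)}.$$

**Theorem 2** *Assume* (4)–(11), *fix $\mathbf x\in\mathbb R^p$, and let $\widetilde h$ be either $\widehat h_t$ or $h_t^0$.*

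(i) *If $\limsup\log(1/\pi_n)/L_n<c_\nu$, then*

$$\widehat r_{\widetilde h}(\mathbf x,t)-r(\mathbf x,t)=\tau_n\{\mathcal Lm(t)+o_P(1)\}. \tag{12}$$

*The global bandwidth $\widehat h$ always satisfies the same expansion.*

(ii) *If $\liminf\log(1/\pi_n)/L_n>c_\nu$, then with probability tending to one $\mathcal B(t,\widetilde h)$ contains no sample curve, and*

$$\widehat r_{\widetilde h}(\mathbf x,t)-r(\mathbf x,t)\to-m(t)\ne0\quad\text{in probability.}$$

(iii) *Whenever $\rho_n/h_n\to\infty$,*

$$(\nu^2-1)\log\{n\mu(\mathcal B(t,\widetilde h))\}=\{c_\nu+o_P(1)\}L_n-\{1+o_P(1)\}\log(1/\pi_n). \tag{13}$$

In (13), the first term is the safety margin that the criterion leaves against empty balls. The second measures how much denser the data are around the neighbours of $t$ than around $t$.

**Corollary 1** *Assume* (4)–(9) *and* (11), *and let $\rho_n=h_n^\gamma$ with $0<\gamma<1$. The bandwidth $\widehat h_t$ is asymptotically optimal for every $\gamma$. If $\gamma\le1/2$, it satisfies* (12). *If $\gamma>1/2$, the estimate at $t$ is inconsistent.*

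For narrow windows the conflict extends to all selectors.

**Theorem 3** *Assume* (4)–(11) *and $\rho_n=O(h_n)$. There is $c>0$ such that, with probability tending to one, every $h\in H_n$ for which $\mathcal B(t,h)$ contains a sample curve satisfies*

$$\mathrm{ASE}_t(h)\ge(1+c)\min_{h'\in H_n}\mathrm{ASE}_t(h').$$

*Consequently, every asymptotically optimal selector with values in $H_n$ is inconsistent at $t$.*

*Remark 2* Predicting from the nearest curve when $\mathcal B(t,\widetilde h)$ is empty does not restore consistency, since the prediction then carries the noise of a single observation. A simple safeguard does work: under (4)–(11), the bandwidth $\max(\widehat h_t,\widehat h)$ satisfies (12). This is checked at the end of the proof of Theorem 2.

## 5 An example: Brownian curves

For Brownian motion in $L_2[0,1]$ we have $\nu=2$, and

$$h_n^2\sim\frac{9}{32\log n},\qquad\tau_n\sim\frac{9}{64\log^2n},\qquad c_\nu=3\sqrt3.$$

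The critical window holds $n\exp\{-3\sqrt3\,L_n\}$ curves, which is more than $n^{1-\eta}$ for every $\eta>0$ and large $n$. For example, the radius $\rho_n=10h_n$ gives a window with $n^{0.99+o(1)}$ curves. It is ten times as wide as the reference bandwidth, and Theorem 3 still applies to it.

These statements are asymptotic. The inequality $3\sqrt3\,L_n<\log n$ requires an enormous $n$, so the constant should not be used as a tuning rule. We report no simulations and make no claim about the size of the effect in small samples.

## 6 Concluding remarks

Under (4)–(11), local cross-validation is always optimal for its own criterion. Away from the critical window size, it either reproduces the first-order error of the global rule at the target or is inconsistent there. The oracle behaves in the same way, so the cause is the criterion $\mathrm{ASE}_t$ and not the noise in cross-validation.

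We have not treated the exactly critical window, a data-driven $\rho_n$, covariates that depend on $T$, or other ways of scoring empty balls within $\mathrm{CV}_t$. Exponentially decaying eigenvalues and semi-metrics of fixed finite rank are also outside our assumptions.

## Appendix

### Notation

Write $\ell=\log n$ and $\zeta_j=\xi_j(t)$. The positive constants $c,C$ do not depend on $n$ or $h$, and $n$ is taken large. A family of variables indexed by $H_n$ is *negligible* if its maximal absolute value is $O_P(\ell^{-k})$ for every $k$. By (9), it suffices that the first absolute moments be uniformly $O(\ell^{-k})$ for every $k$.

Let $a_j=a_j(\tau)=\lambda_j/(\lambda_j+\tau)$ and $b_j=1-a_j$. For $v_j\ge0$ with $\sum\lambda_jv_j<\infty$, put

$$A_v(\tau)=\tfrac12\sum_j\{\log(1/b_j)+a_jv_j\},\qquad R_v(\tau)=\tau\sum_ja_j(1+b_jv_j),$$

$$I_v(h)=\sup_{\tau>0}\{A_v(\tau)-h^2/(2\tau)\}.$$

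The subscripts $0$, $1$ and $x$ stand for $v_j=0$, $v_j=1$ and $v_j=\xi_j(x)^2$. Differentiation gives

$$\frac{dA_v}{d\tau}=-\frac{R_v}{2\tau^2},\qquad\frac{dR_v}{d\tau}=\sum_ja_j^2(1+2b_jv_j). \tag{14}$$

Hence, for small $h$, the supremum is attained at the solution $\tau_v(h)$ of $R_v(\tau)=h^2$, and $dI_v/dh=-h/\tau_v(h)$.

By (4) and comparison of sums with integrals, $D=D(\tau)$ is equivalent to a constant times $\tau^{-1/\nu}$ as $\tau\to0$, and

$$\sum a_jb_j\sim D/\nu,\qquad\sum a_j^2\sim(1-1/\nu)D,\qquad\sum\log(1/b_j)\sim\nu D. \tag{15}$$

The number of indices with $a_j\in[1/4,3/4]$ is of order $D$. It follows that $R_1\sim(1+1/\nu)\tau D$ and $R_0=\tau D$, and that the corresponding values of $I_1$ and $I_0$ are equivalent to $(\nu^2-1)D/(2\nu)$ and $(\nu-1)D/2$. So $\tau_1(h_n)\sim\tau_n$ and, as $h\to0$,

$$I_1(h)\sim\ell\,(h/h_n)^{-2/(\nu-1)},\qquad I_0(h)\sim I_1(\kappa h),\qquad\kappa=(1+1/\nu)^{\nu/2}<2. \tag{16}$$

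Uniformly over nonincreasing sequences with $0\le c_j\le a_j(\tau)$, we have

$$\sum_jc_j(\zeta_j^2-1)=o(\sqrt{D\log D}). \tag{17}$$

To see this, let $k^*=\{k\log(k+1)\}^{1/2}$. By (11), the $k$th partial sum of $\zeta_j^2-1$ is at most $C_\eta+\eta k^*$ in absolute value, for any $\eta>0$. Summation by parts bounds the left side of (17) by $C_\eta+\eta\sum_ka_k\{k^*-(k-1)^*\}$. Since $a_k\le C\min\{1,(D/k)^\nu\}$, this is at most $C_\eta+C\eta\sqrt{D\log D}$.

Applying (17) to $a_j$ and $a_j^2$ gives $\tau_t(h)\sim\tau_1(h)$ and $I_t(h)\sim I_1(h)$ as $h\to0$.

Finally, put $\Phi(x,h)=\int K(\|y-x\|/h)\,\mu(dy)$, and define the bias

$$\mathfrak b_h(x)=\Phi(x,h)^{-1}\int K(\|y-x\|/h)\{m(y)-m(x)\}\,\mu(dy).$$

By (6), $m$ is Lipschitz, $\mathcal Lm$ is continuous, and $|m(x)|+|\mathcal Lm(x)|\le C(1+\|x\|)$.

### Auxiliary results

**Lemma 1** *Let $F=\sum_j\{p_j(g_j^2-1)/2+q_jg_j\}$, where the $g_j$ are independent $N(0,1)$, $|p_j|\le C_0$ and $\sum(p_j^2+q_j^2)\le C_0k$. The constants below depend only on $C_0$.*

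(a) *For $|\theta|\le1/(2C_0)$, $\log Ee^{\theta F}=\theta^2\operatorname{Var}(F)/2+O(|\theta|^3k)$.*

(b) *If $|p_j|\ge1/C_0$ for at least $k/C_0$ indices and $k$ is large, then $F$ has a density $f_F$ with $f_F\le Ck^{-1/2}$, $|f_F'|\le C/k$ and $f_F(0)\ge ck^{-1/2}$.*

*Proof* For (a), expand

$$\log Ee^{\theta F}=\tfrac12\sum_j\Big\{-\log(1-\theta p_j)-\theta p_j+\frac{\theta^2q_j^2}{1-\theta p_j}\Big\}.$$

In (b), the characteristic function at $s$ has modulus at most $(1+s^2/C_0^2)^{-k/(4C_0)}$. Fourier inversion gives the two upper bounds. Also $\operatorname{Var}F\asymp k$, so by (a) the standardized $F$ is asymptotically normal along any sequence of such forms with $k\to\infty$. By dominated convergence in the inversion formula, its density at $0$ tends to that of $N(0,1)$. ∎

The next proof uses the exponential change of measure that is classical for small deviations (see Lifshits 1997).

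**Lemma 2** *Let $\tau=\tau_x(h)$ and $D=D(\tau)$, and suppose that $h^2\le C_0\tau D$. For small $\tau$, uniformly in $x$:*

(a) *both $\log\mu(\mathcal B(x,h))$ and $\log\Phi(x,h)$ equal $-I_x(h)+O(\log D)$;*

(b) *$\mathfrak b_h(x)=\tau\{\mathcal Lm(x)+O((1+\|x\|)^3D^{-1/2})\}$.*

*Proof* Under the probability measure

$$Q(dy)=\exp\{A_x(\tau)-\|y-x\|^2/(2\tau)\}\,\mu(dy),$$

the scores are $\xi_j(y)=a_j\xi_j(x)+\sqrt{b_j}\,g_j$, with independent standard normal $g_j$. Since $R_x(\tau)=h^2$,

$$V:=\frac{h^2-\|y-x\|^2}{2\tau}=\sum_j\{-a_j(g_j^2-1)/2+a_j\sqrt{b_j}\,\xi_j(x)g_j\}. \tag{18}$$

The squared coefficients sum to at most $h^2/\tau$, so Lemma 1(b) applies with $k=D$. Moreover,

$$K(\|y-x\|/h)\,\mu(dy)=e^{-I_x(h)}\,w(V)\,Q(dy).$$

By (7), $w(s)\asymp e^{-s}(s/D)^q$ on $[0,h^2/(2\tau)]$, and $w=0$ elsewhere. This interval contains $[0,D/2]$, so $\int sw(s)\,ds\le C\int w$. Lemma 1(b) now gives

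$$E_Qw(V)\asymp D^{-1/2}\!\int w\asymp D^{-q-1/2},\qquad\frac{E_Qw(V-s)}{E_Qw(V)}=1+O(|s|D^{-1/2}). \tag{19}$$

This proves (a), the ball being the case of the uniform kernel.

Under $Q$, the coordinates of $U=y-x$ are independent $N(-b_jx_j,\tau a_j)$. Let $Z_1,Z_2$ be independent standard exponential variables, independent of $U$. Then

$$\begin{aligned}E_QU_jw(V)&=-b_jx_j\,Ew(V-a_jZ_1),\\ E_QU_jU_lw(V)&=1_{\{j=l\}}\tau a_j\,Ew(V-a_jZ_1)+b_jb_lx_jx_l\,Ew(V-a_jZ_1-a_lZ_2).\end{aligned}$$

These are standard noncentral chi-square identities (Judge and Bock 1978). They can be checked by replacing $w(V)$ with $e^{sV}$, $s\ge0$, which divides the mean and the variance of $U_j$ by $1+sa_j$, and using the uniqueness of Laplace transforms.

Let $E_w$ denote expectation under the law proportional to $w(V)Q$. By (19), uniformly in $j$ and $l$,

$$E_wU_j=-b_jx_j\{1+O(D^{-1/2})\},$$

$$E_wU_jU_l=1_{\{j=l\}}\tau a_j\{1+O(D^{-1/2})\}+O(b_jb_l|x_jx_l|).$$

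Lemma 1(b) also applies to (18) with one term removed, so $E_Q\{w(V)\mid U_j\}\le CE_Qw(V)$. Minkowski's inequality and $b_j\le(\tau/\lambda_j)^{1/2}$ then give

$$(E_w\|\Gamma^2U\|^3)^{1/3}\le C\sum_j\lambda_j^2(\sqrt\tau+b_j|x_j|)\le C\sqrt\tau\,(1+\|x\|).$$

Expand $m(x+U)-m(x)$ to second order. The remainder is $O(\|\Gamma^2U\|^3)$, and $|\partial_jm|\le C\lambda_j^2$, $|\partial_j\partial_lm|\le C\lambda_j^2\lambda_l^2$. Since $b_j=(\tau/\lambda_j)(1-b_j)$, the linear term has expectation

$$-\tau\sum_jx_j\partial_jm(x)/\lambda_j+O\{\tau\|x\|(D^{-1/2}+\sqrt\tau)\}.$$

The quadratic term has expectation

$$\frac\tau2\sum_j\partial_j^2m(x)+O\{\tau D^{-1/2}+\tau^2(1+\|x\|^2)\}.$$

As $\sqrt\tau=O(D^{-1/2})$, (b) follows. ∎

**The window.** We treat the local and global windows together. Write $P_{\mathcal W}=\mu(\cdot\mid\mathcal W)$, with expectation $E_{\mathcal W}$, and set $\pi_n=1$ in the global case.

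In the local case, let $a_j'$, $b_j'$, $D'$, $Q'$ and $V'$ be the objects of Lemma 2 for $(x,h)=(t,\rho_n)$. Thus $P_{\mathcal W}$ is proportional to $e^{-V'}1_{\{V'\ge0\}}Q'$. By (10), (16) and Lemma 2, we have $\tau_t(\rho_n)\ge\tau_n$, $D'\to\infty$ and

$$\log(1/\pi_n)\sim I_1(\rho_n)\sim\frac{\nu^2-1}{2\nu}D',\qquad\log(1/\pi_n)\le\{2^{-2/(\nu-1)}+o(1)\}\ell. \tag{20}$$

In particular, $n\pi_n\ge n^c$ and $D'=O(\ell)$. Also, $D'=o(\ell)$ exactly when $\rho_n/h_n\to\infty$. In the global case, put $a_j'=0$, $b_j'=1$, $D'=0$ and $Q'=\mu$.

From now on,

$$v_j=E_{Q'}\xi_j^2=b_j'+a_j'^2\zeta_j^2.$$

By (17), $\sum a_j(1-v_j)=\sum a_ja_j'b_j'+o(D')$. Suppose that $\tau\asymp\tau_n$. Then $a_j\ge c$ whenever $a_j'\ge1/4$, so the last sum is of order $D'$. If $D'=o(\ell)$, it is equivalent to $D'/\nu$ by (15), because $a_j\to1$ for $j=O(D')$. In the local case, uniformly for $\tau\asymp\tau_n$, we therefore have

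$$A_1-A_v\asymp D',\qquad\text{and}\qquad A_1-A_v\sim\frac{\log(1/\pi_n)}{\nu^2-1}\ \text{ if }D'=o(\ell). \tag{21}$$

In the global case, $A_1=A_v$.

In both cases $\sum a_jv_j\le D$, and hence $R_0\le R_v\le2R_0$, for $\tau\asymp\tau_n$. We can thus fix $M'$ so that $\tau_v(h)$ and $\tau_t(h)$ lie in $[2\tau_n/M',M'\tau_n/2]$ for all $h\in J_n$. Let $\mathcal T_n=[\tau_n/M',M'\tau_n]$. On this interval, $R_v\asymp\tau\ell$ and $dR_v/d\tau\asymp\ell$.

Define $u(h)=\ell-I_v(h)$. On $J_n$,

$$\frac{du}{d\log h}\asymp\ell,\qquad\frac{d\log\tau_v(h)}{d\log h}\asymp1. \tag{22}$$

Since $I_0\le I_v\le I_1$ on $J_n$, (16) shows that $u$ has a zero $h_*$, with $1/\kappa-o(1)\le h_*/h_n\le1+o(1)$. Put $\tau_*=\tau_v(h_*)$. If $D'=o(\ell)$, then $\sum|v_j-1|=o(\ell)$, so $h_*\sim h_n$ and $\tau_*\sim\tau_n$.

**Lemma 3** *Let $F(y)=\frac12\sum_jc_j\{\xi_j(y)^2-v_j\}$ with $|c_j|\le Ca_j(\tau_n)$. There is $s_F^2=O(\ell)$ such that*

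$$\log E_{\mathcal W}e^{\theta F}=\theta^2s_F^2/2+O(1)\quad\text{for }|\theta|\le\ell^{-1/3}.$$

*For $F=S$, where $S(y)=A_y(\tau_*)-A_v(\tau_*)$, we have $s_S^2\asymp\ell$. If $D'=o(\ell)$, then $s_S^2\sim\ell/(\nu+1)$.*

*Proof* Under $Q'$, $F$ has the form of Lemma 1, with coefficients $c_jb_j'$ and $c_ja_j'\sqrt{b_j'}\,\zeta_j$. Its variance is $\frac12\sum c_j^2+O(D')$. In the global case, the expansion is Lemma 1(a).

In the local case, $\operatorname{Var}V'\asymp D'$ and $\operatorname{Cov}(F,V')=O(D')$. Choose $\alpha=O(1)$ so that $\widetilde F=F+\alpha V'$ is uncorrelated with $V'$. The coefficients of $\widetilde F$ are

$$p_j=c_jb_j'-\alpha a_j',\qquad q_j=(c_j+\alpha)a_j'\sqrt{b_j'}\,\zeta_j.$$

Put $s_F^2=\operatorname{Var}\widetilde F=\frac12\sum c_j^2+O(D')$. Let $E_\theta$ refer to the law proportional to $e^{\theta\widetilde F}Q'$. Then

$$E_{\mathcal W}e^{\theta F}=E_{Q'}e^{\theta\widetilde F}\cdot\frac{E_\theta\,e^{-(1+\alpha\theta)V'}1_{\{V'\ge0\}}}{E_{Q'}\,e^{-V'}1_{\{V'\ge0\}}}.$$

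Under the tilted law, the $g_j$ are independent normal variables with means $\theta q_j/(1-\theta p_j)$ and variances $1/(1-\theta p_j)$. Substitution in (18) shows that $V'-E_\theta V'$ satisfies Lemma 1(b) with $k=D'$, and that

$$E_\theta V'=\theta\operatorname{Cov}(\widetilde F,V')+O\Big(\theta^2\sum_ja_j'(1+\zeta_j^2)\Big)=O(\theta^2D')=o(\sqrt{D'}).$$

The tilted density of $V'$ is therefore at most $C/\sqrt{D'}$ everywhere, and at least $c/\sqrt{D'}$ on $[0,1]$. The ratio above is of order one, and Lemma 1(a) with $k=\ell$ gives the expansion.

For $F=S$, we have $c_j=a_j(\tau_*)$. If $\alpha\le0$, then $\sum p_j^2\ge\sum c_j^2b_j'^2\ge cD'$. If $\alpha\ge0$, then $\sum q_j^2\ge\sum c_j^2a_j'^2b_j'\zeta_j^2\ge cD'$, by (17) applied to $c_j^2a_j'^2$ and $c_j^2a_j'^3$. Thus $s_S^2\ge\max(cD',c\ell-CD')$, which is of order $\ell$. When $D'=o(\ell)$, (15) and (8) give $s_S^2\sim\frac12(1-1/\nu)D(\tau_n)=\ell/(\nu+1)$. ∎

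Define

$$\Omega(x)=1+\|x\|+\ell^{-1/2}\sup_{\tau\in\mathcal T_n}\{|A_x-A_v|+|R_x-R_v|/\tau\}.$$

Lemma 3 with $\theta=\pm\ell^{-1/2}$ applies to $A_x-A_v$, to $(R_x-R_v)/\tau$, and to their derivatives in $\log\tau$. Each supremum is bounded by an endpoint value plus the integral of the absolute derivative. Hence every moment of $\Omega$ under $P_{\mathcal W}$ is bounded.

Call $x$ *regular* if $\Omega(x)\le\ell^{1/8}$. The irregular curves have negligible $P_{\mathcal W}$-probability. The sets of *dense* and *isolated* curves are

$$\mathcal D_h=\{x\text{ regular}:n\mu(\mathcal B(x,h))\ge e^{\ell^{1/4}}\},\qquad\mathcal E_h=\{x:n\mu(\mathcal B(x,h))\le e^{-\ell^{1/4}}\}.$$

The first increases with $h$ and the second decreases. Put

$$\omega=2\nu+\tfrac12,\qquad u_n=s_S\sqrt{2\omega\log\ell},$$

and define $h^{(z)}$ by $u(h^{(z)})=zu_n$. Note that $\ell^{-\omega}\asymp\tau_n^2\ell^{-1/2}$.

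**Lemma 4** (a) *Uniformly over regular $x$ and $h\in J_n$,*

$$\mathfrak b_h(x)=\tau_v(h)\{\mathcal Lm(x)+O(\Omega(x)^3\ell^{-1/2})\}.$$

*Moreover, $n\Phi(x,h)\ge e^{\ell^{1/4}}\ell^{-C}$ on $\mathcal D_h$.*

(b) *For fixed $z>0$ and $h=h^{(z)}$, each of $P_{\mathcal W}(\mathcal D_h^c)$, $P_{\mathcal W}(\mathcal E_h)$ and $E_{\mathcal W}(m^21_{\mathcal E_h})$ equals $\ell^{-\omega z^2+o(1)}$.*

*Proof* On $\mathcal T_n$ we have $|R_x-R_v|\le\Omega\tau\sqrt\ell$ and $dR_v/d\tau\asymp\ell$. For regular $x$, this gives $\tau_x(h)=\tau_v(h)\{1+O(\Omega\ell^{-1/2})\}$. Lemma 2 then yields (a).

The derivative of $A_x(\tau)-h^2/(2\tau)$ is $(h^2-R_x)/(2\tau^2)$. Integrating it between $\tau_v(h)$ and $\tau_x(h)$ gives

$$I_x(h)=I_v(h)+(A_x-A_v)(\tau_v(h))+O(\Omega^2).$$

For $h=h^{(z)}$, (14) and (22) allow us to replace $\tau_v(h)$ by $\tau_*$, at a cost $O(\Omega\sqrt{\log\ell})$. By Lemma 2(a), for regular $x$,

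$$\log\{n\mu(\mathcal B(x,h^{(z)}))\}=zu_n-S(x)+O(\ell^{1/4}). \tag{23}$$

By Lemma 3, for every real $y$,

$$\frac1{\log\ell}\log E_{\mathcal W}\exp\{y\sqrt{\log\ell}\,S/s_S\}\to y^2/2.$$

The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), with speed $\log\ell$, gives

$$P_{\mathcal W}\{S>(z+o(1))u_n\}=\ell^{-\omega z^2+o(1)}.$$

The same argument applies to the measure $m^2P_{\mathcal W}$, provided that $E_{\mathcal W}(m^2e^{\theta S})\asymp E_{\mathcal W}e^{\theta S}$ as $\theta\to0$. In the local case this holds because $m\to m(t)\ne0$ uniformly on $\mathcal W$. In the global case, tilting multiplies the scores by factors that tend uniformly to one, so the ratio tends to $\int m^2d\mu$. This is positive because $\mu$ has full support. Now (b) follows from (23). ∎

**The criteria.** Write

$$\langle Z\rangle=(n\pi_n)^{-1}\sum_iZ_i1_{\mathcal W}(T_i),\qquad\boldsymbol\delta_h=\widehat{\boldsymbol\beta}_h-\boldsymbol\beta.$$

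Let $w_{ij}$ be either the full-sample or the leave-one-out weights. The corresponding estimation error at observation $i$ is $e_i=\varphi_i+\boldsymbol\psi_i^T\boldsymbol\delta_h$, where

$$\varphi_i=\sum_jw_{ij}\{m(T_j)+\varepsilon_j\}-m(T_i),\qquad\boldsymbol\psi_i=\mathbf X_i-\sum_jw_{ij}\mathbf X_j.$$

Let $\Xi(h)$ denote either of the normalized criteria

$$\mathrm{ASE}(h)/\pi_n=\langle e^2\rangle,\qquad\mathrm{CV}(h)/\pi_n-\langle\varepsilon^2\rangle=\langle e^2\rangle-2\langle\varepsilon e\rangle,$$

each with its own weights. Put $N(h)=\langle e^21_{\mathcal D_h^c}(T)\rangle\ge0$ and $\Lambda_n=E_{\mathcal W}(\mathcal Lm)^2$. By (11), $\Lambda_n$ has a positive finite limit.

**Lemma 5** *Fix $z>0$ and $\eta>0$. The following hold for both criteria, uniformly over the stated elements of $H_n$.*

(a) *For $h\ge h^{(z)}$, $N(h)=O_P(\ell^{-\omega z^2+\eta})(1+|\boldsymbol\delta_h|^2)$.*

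(b) *For $h\ge h^{(1/2)}$,*

$$\Xi(h)=\tau_v(h)^2\{\Lambda_n+O_P(\ell^{-1/2})\}+\{1+o_P(1)\}\boldsymbol\delta_h^T\mathbf B\boldsymbol\delta_h+N(h).$$

(c) *With probability tending to one, $\min\{N(h),\Xi(h)\}\ge\ell^{-\omega z^2-\eta}$ for all $h\le h^{(z)}$.*

*Proof* The weights are nonnegative, and each row sums to one or vanishes. Given the curves, Minkowski's inequality therefore bounds the $L_k$ norms of $\varphi_i$ and $\boldsymbol\psi_i$ by $C_k\Omega(T_i)$. It follows that

$$E\{\max_{h\in H_n}(\varphi_i^2+|\boldsymbol\psi_i|^2)\mid T_1,\dots,T_n\}\le C_k(\operatorname{card}H_n)^{1/k}\,\Omega(T_i)^2.$$

Take $k$ large. Hölder's inequality, Lemma 4(b) and the inclusion $\mathcal D_h^c\subset\mathcal D_{h^{(z)}}^c$ give (a).

For the leave-one-out weights, $w_{ii}=0$ and $\sum_jw_{ij}^2\le1$. Given all the covariates, $\langle\varepsilon\varphi\rangle$ is a linear form plus an off-diagonal quadratic form in the errors, and $\langle\varepsilon\boldsymbol\psi\rangle$ is a linear form. Both have second moment $O(1/(n\pi_n))$. Hence

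$$|\langle\varepsilon e\rangle|\le(\text{negligible})(1+|\boldsymbol\delta_h|). \tag{24}$$

Next, condition on $T_i=x\in\mathcal D_h$, and put $K_j=K(\|T_j-x\|/h)$. By Chebyshev's inequality, $\sum_{j\ne i}K_j\ge n\Phi/2$ except with probability $O(1/(n\Phi))$. For $j\neq i$, the variables

$$K_j\{m(T_j)-m(x)-\mathfrak b_h(x)+\varepsilon_j\}\quad\text{and}\quad K_j\mathbf X_j$$

are centred, independent over $j$, and have second moments $O(\Phi)$. The term $j=i$, when present, has bounded second moment. Using the moment bound above on the exceptional event, we obtain

$$E\{(\varphi_i-\mathfrak b_h(x))^2+|\boldsymbol\psi_i-\mathbf X_i|^2\mid T_i=x\}\le\frac{C\,\Omega(x)^2}{n\Phi(x,h)}. \tag{25}$$

This is negligible by Lemma 4(a). So, on dense curves, we may replace $(\varphi_i,\boldsymbol\psi_i)$ by $(\mathfrak b_h(T_i),\mathbf X_i)$. The resulting averages have independent terms and variances $O(1/(n\pi_n))$. By (5),

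$$\langle e^21_{\mathcal D_h}\rangle=E_{\mathcal W}(\mathfrak b_h^21_{\mathcal D_h})+P_{\mathcal W}(\mathcal D_h)\,\boldsymbol\delta_h^T\mathbf B\boldsymbol\delta_h+(\text{negligible})(1+|\boldsymbol\delta_h|^2).$$

For $h\ge h^{(1/2)}$, we have $P_{\mathcal W}(\mathcal D_h^c)\le\ell^{-\omega/4+o(1)}$, and $\omega/4>1/2$. Lemma 4(a) and Hölder's inequality then show that the first term is $\tau_v(h)^2\{\Lambda_n+O(\ell^{-1/2})\}$. With (24), this proves (b).

For (c), let $\mathcal E=\mathcal E_{h^{(z)}}$. Given $T_i\in\mathcal E$, no other curve lies within distance $h^{(z)}$ of $T_i$, except with probability at most $e^{-\ell^{1/4}}$. On this event, for all $h\le h^{(z)}$, the full-sample error is $\varepsilon_i$ and the leave-one-out error is $-m(T_i)+\mathbf X_i^T\boldsymbol\delta_h$. For the full-sample weights, this gives

$$\Xi(h)\ge N(h)\ge\sigma^2P_{\mathcal W}(\mathcal E)-(\text{negligible}).$$

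For the leave-one-out weights, using (24), both $N(h)$ and $\Xi(h)$ are at least

$$E_{\mathcal W}(m^21_{\mathcal E})+P_{\mathcal W}(\mathcal E)\,\boldsymbol\delta_h^T\mathbf B\boldsymbol\delta_h-(\text{negligible})(1+|\boldsymbol\delta_h|^2).$$

By Lemma 4(b), the second term absorbs the negligible multiple of $|\boldsymbol\delta_h|^2$, and (c) follows. ∎

**Lemma 6** *If $h\in H_n$ is deterministic and $h^{(1)}\le h\le(1+o(1))h_n$, then $\boldsymbol\delta_h=O_P(n^{-c})$.*

*Proof* Let $\mathbf A=\mathbf I-\mathbf W_h$, with operator norm $\|\mathbf A\|$ and Frobenius norm $\|\mathbf A\|_F$. Let $\mathbf m=(m(T_i))_i$ and $\boldsymbol\varepsilon=(\varepsilon_i)_i$, and condition on the curves.

The matrix $\widetilde{\mathbf X}_h^T\widetilde{\mathbf X}_h$ has mean $\|\mathbf A\|_F^2\mathbf B$, and its entries have variances at most $C\|\mathbf A\|^2\|\mathbf A\|_F^2$. Since $|(\mathbf{Am})_i|\le Ch\mathbf A_{ii}$, the vector $\widetilde{\mathbf X}_h^T\mathbf A(\mathbf m+\boldsymbol\varepsilon)$ has second moment at most $C\|\mathbf A\|^2\|\mathbf A\|_F^2$ as well. It therefore suffices to show that $\|\mathbf A\|/\|\mathbf A\|_F=O_P(n^{-c})$.

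The rows of $\mathbf W_h$ sum to one. Hence $\|\mathbf W_h\|^2$ is at most its largest column sum, which is at most $\max_j\#\{i:T_i\in\mathcal B(T_j,h)\}$. By Anderson's (1955) inequality and the exponential Markov inequality,

$$\mu(\mathcal B(x,h))\le\mu(\mathcal B(0,h))\le e^{-I_0(h)}.$$

A binomial tail bound and a union bound give $\|\mathbf A\|^2=O_P(\ell+ne^{-I_0(h)})$. By (16), (20) and $\kappa<2$, this is $O_P(n^{1-c}\pi_n)$.

On the other hand, $P_{\mathcal W}(\mathcal D_h)\to1$, and a dense curve has $\mathbf A_{ii}\ge1/2$ with conditional probability tending to one. By Markov's inequality, $\|\mathbf A\|_F^2\ge cn\pi_n$ with probability tending to one. ∎

**Lemma 7** *For either criterion, a minimizer $\widetilde h$ over $H_n$ satisfies*

$$u(\widetilde h)=u_n\{1+o_P(1)\},\qquad\boldsymbol\delta_{\widetilde h}=o_P(\tau_n),\qquad\Xi(\widetilde h)=\tau_*^2\Lambda_n\{1+o_P(1)\}.$$

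*Proof* Fix $\eta\in(0,1/2)$. Let $h^\circ$ be the smallest element of $H_n$ with $h^\circ\ge h^{(1+\eta)}$. By (9) and (22), $u(h^\circ)=(1+\eta)u_n+O(\sqrt\ell)$. Lemmas 5(a), 5(b) and 6 give

$$\Xi(h^\circ)=\tau_v(h^\circ)^2\{\Lambda_n+O_P(\ell^{-1/2})\}=\tau_*^2\Lambda_n+O_P(\ell^{-\omega}\sqrt{\log\ell}). \tag{26}$$

With probability tending to one, $\Xi(h)>\Xi(h^\circ)$ throughout each of the following three ranges.

- For $h\ge h^{(1+2\eta)}$, (22) gives $\tau_v(h)^2\ge\tau_v(h^\circ)^2\{1+c\eta\sqrt{\log\ell/\ell}\}$. The increase dominates the relative error $O_P(\ell^{-1/2})$ in Lemma 5(b).
- For $h^{(1/2)}\le h\le h^{(1-\eta)}$, Lemma 5(b) and (c) give $\Xi(h)\ge\tau_*^2\Lambda_n-O_P(\ell^{-\omega})+\ell^{-\omega(1-\eta)}$. This exceeds (26).
- For $h<h^{(1/2)}$, Lemma 5(c) gives $\Xi(h)\ge\ell^{-\omega/2}$. This is much larger than $\tau_n^2$, because $\omega/2<2\nu$.

As $\eta$ is arbitrary, the first claim follows, and $\tau_v(\widetilde h)/\tau_*\to1$ in probability. The other two claims follow by comparing Lemma 5(b) at $\widetilde h$ with (26). ∎

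### Proof of Theorem 1

Let $\widetilde h$ minimize the cross-validation criterion, local or global. By Lemma 7, $\tau_v(\widetilde h)/\tau_*\to1$ in probability and $\boldsymbol\delta_{\widetilde h}=o_P(\tau_n)$. Also, $\widetilde h\ge h^{(1-\eta)}$ with probability tending to one.

Choose $\eta$ so small that $\omega(1-\eta)^2-\eta>2\nu$. Lemma 5(a), for the full-sample weights, gives $N(\widetilde h)=o_P(\tau_n^2)$. By Lemma 5(b),

$$\mathrm{ASE}(\widetilde h)/\pi_n=\tau_*^2\Lambda_n\{1+o_P(1)\}.$$

By Lemma 7, the minimum of $\mathrm{ASE}/\pi_n$ has the same expansion. ∎

### Proof of Theorem 2

For $h\in J_n$, the suprema defining $I_t(h)$ and $I_v(h)$ are attained in $\mathcal T_n$. Their difference therefore lies between the minimum and the maximum of $A_t-A_v$ on $\mathcal T_n$. By (17), $A_t-A_1=o(L_n)$ uniformly on that interval. Lemma 2(a) and (21) give, uniformly on $J_n$,

$$\log\{n\mu(\mathcal B(t,h))\}=u(h)-\Delta_n(h)+o(L_n). \tag{27}$$

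Here $\Delta_n=0$ in the global case. In the local case, $\Delta_n\asymp D'$, and $\Delta_n\sim\log(1/\pi_n)/(\nu^2-1)$ if $D'=o(\ell)$.

When $D'=o(\ell)$, Lemma 3 gives

$$u_n\sim\Big(\frac{4\nu+1}{\nu+1}\Big)^{1/2}L_n=\frac{c_\nu L_n}{\nu^2-1}.$$

Together with (27) and Lemma 7, this proves (iii).

*Proof of* (i). Under its hypothesis, and also in the global case, $D'=o(\ell)$. For small $\eta$, (27) and Lemma 2(a) give $n\Phi(t,h)\ge e^{cL_n}$ for all $h\in J_n$ with $h\ge h^{(1-\eta)}$. The argument for (25), applied at $t$, yields

$$\widehat r_h(\mathbf x,t)-r(\mathbf x,t)=\mathfrak b_h(t)+\mathbf x^T\boldsymbol\delta_h+(\text{negligible})(1+|\boldsymbol\delta_h|) \tag{28}$$

uniformly over these $h$ in $H_n$. By Lemma 7, the selected bandwidth is in this range with probability tending to one. It is equivalent to $h_n$ in probability, and $\boldsymbol\delta_h=o_P(\tau_n)$ there. Since $\tau_t(h)\sim\tau_n$ when $h\sim h_n$, Lemma 2(b) gives (12).

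*Proof of* (ii). By passing to subsequences, we may assume that either $D'=o(\ell)$ or $D'\asymp\ell$. In both cases, (27) shows that $n\mu(\mathcal B(t,h^{(1+\eta)}))\to0$ for small $\eta$. This deterministic ball is thus empty with probability tending to one. By Lemma 7, it contains $\mathcal B(t,\widetilde h)$ with probability tending to one. On these events, the error equals $\mathbf x^T\boldsymbol\delta_{\widetilde h}-m(t)$, which tends to $-m(t)$ in probability. ∎

For Remark 2, note that $\widehat h\le\max(\widehat h_t,\widehat h)\le\{1+o_P(1)\}h_n$, and that $\boldsymbol\delta_h=o_P(\tau_n)$ at both bandwidths. Hence (28), in its global version, gives (12) for the maximum.

### Proof of Corollary 1

Condition (10) holds, and by (16) and (20),

$$\log(1/\pi_n)\asymp h_n^{-2\gamma/(\nu-1)}\asymp\ell^\gamma.$$

The ratio $\ell^\gamma/L_n$ tends to zero if $\gamma\le1/2$, and to infinity if $\gamma>1/2$. Theorems 1 and 2 give the result. ∎

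### Proof of Theorem 3

Now $D'\asymp\ell$, so $\Delta_n\ge c\ell$ in (27). Choose $c_1>0$ so small that the solution $h^\dagger$ of $u(h^\dagger)=c_1\ell$ belongs to $J_n$ and satisfies $n\mu(\mathcal B(t,h^\dagger))\to0$. With probability tending to one, every nonempty ball $\mathcal B(t,h)$ then has $h>h^\dagger$.

By (22), $\tau_v(h^\dagger)^2\ge(1+2c)\tau_*^2$ for some $c>0$. Lemma 5(b) and Lemma 7 now give the stated inequality.

Finally, consider an asymptotically optimal selector. With probability tending to one, its ball is empty, by what we have just proved, and it exceeds $h^{(1/2)}$, by Lemma 5(c). Lemma 5(b) then forces $\boldsymbol\delta_h\to0$ in probability at this selector. Its error at $(\mathbf x,t)$ therefore tends to $-m(t)\ne0$. ∎
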